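# Contextual Bandits with Few Good Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system may serve many users from a large catalog, and yet a few items may satisfy all of them. We study how much this helps when those items are unknown, users arrive in any order, and an oblivious adversary chooses the losses. The rounds belong to observed groups, which may be interleaved and may overlap. We compete with any policy that splits $T$ rounds into $S$ pieces of these groups and uses $m$ of the $K$ arms. When each round is in polylogarithmically many groups, the minimax regret is $\sqrt{m(S+K)T}$ up to logarithmic factors, and one efficient algorithm attains it without knowing $S$ or $m$. This settles the minimax regret of context-lumpable bandits, where the previous bound was larger by a factor of $m$ and required stationary losses and i.i.d. contexts. We also show that a polynomial dependence on the overlap is unavoidable.

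## 1 Introduction

The users of a recommender system tend to fall into a few types. Their feedback is noisy, their visits are interleaved, and their types change. Still, a short list of items may contain a good choice for every visit. The recommender should search the catalog once for the whole population, and only the short list for each user.

We model this problem as a contextual bandit whose context names the groups to which the current round belongs. A group can be the visits of one user or of a community. The learning agent competes with a policy that is constant on each of $S$ segments, where a segment is a group restricted to a time interval. Exponential weights over such policies (Auer et al., 2002) have regret $\tilde O(\sqrt{KST})$, which charges every segment for all $K$ arms. We ask whether $KS$ can be replaced by $m(S+K)$ when the policy uses only $m$ arms.

The simplest case is the context-lumpable bandit, where $S$ stationary users have $m$ unknown types and arrive i.i.d. Lee et al. (2023) showed that its PAC sample complexity is proportional to $m(S+K)$, but their general regret bound is $\tilde O(\sqrt{m^3(S+K)T})$. We close this gap. Our bound also needs no stochastic assumption on arrivals or losses, no stationarity, and no similarity between the losses of users who share a good arm.

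Under these conditions the users cannot be clustered. We cannot process them one after another either, because an arm may become useful to all of them at once and then stop being useful. Our algorithm therefore grows a short list continuously. The main difficulty is that arms outside the comparator can also look useful, and each listed arm is costly to explore. We do not bound the number of such arms. Instead, we admit arms so that, in expectation, the agent has already gained enough from them to pay for their exploration.

Section 2 defines the problem and Section 3 presents the algorithm. Section 4 gives upper and lower bounds, which we apply in Section 5. Section 6 reviews earlier work and Section 7 lists what remains open.

## 2 Setting

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. There are $K$ arms and $T$ rounds, with $2\le K\le T$.

In round $t$, the agent observes a *context* $X_t$, which is a nonempty set of at most $d$ labels. It pulls an arm $A_t\in[K]$ and observes only its loss $\ell_t(A_t)\in[0,1]$. All contexts and losses are fixed in advance. Random contexts and losses that are independent of the agent's randomness are covered by conditioning. The agent knows $K$, $T$, and the *overlap* $d$.

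The *group* of a label is the set of rounds whose context contains it. A *segment* is the intersection of a group with a time interval. Let $\mathcal U(S,m)$ be the set of sequences $u\in[K]^T$ that satisfy two conditions:

- $[T]$ can be partitioned into at most $S$ segments, with $u$ constant on each.
- $u$ takes at most $m$ values.

The *regret* against $u$ is
$$
\mathcal R(T;u)=\mathbb E\Big[\sum_{t=1}^T \big(\ell_t(A_t)-\ell_t(u_t)\big)\Big].
$$

For example, let the only label be the identity of the current user, so that $d=1$. A policy for $U$ users that changes a user's arm $L$ times in total has $S\le U+L$, whatever the order of arrivals. The same sequence $u$ may change in every round, so switching regret bounds do not apply to it.

## 3 Learning a Short List

Our algorithm, `Shortlist`, has three parts. A *leader* is a bandit algorithm restricted to a growing pool of arms. *Testers* look for arms that beat the leader and raise their scores, which govern admission to the pool. A *trader* exploits a second, independent sample of arms drawn according to the same scores.

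The algorithm runs in *phases*. The first has budget $R=R_0\ge1$. Each later phase restarts the algorithm on the remaining rounds with twice the budget. We describe one phase, using
$$
h=\lceil\log_2T\rceil+1,\qquad \Lambda=50\ln(dT).
$$

### 3.1 Windows and Candidates

Number the rounds of each group $1,2,\dots$, from the start of the phase until round $T$. For $0\le j<h$ and $a\ge0$, the rounds with numbers in $(a2^j,(a+1)2^j]$ form a *window* $J$, if there are any. Its nominal length is $n_J=2^j$, and it is *full* if $|J|=n_J$. Windows with different labels or nominal lengths count as distinct. The *descendants* of $J$ are the windows of the same group whose ranges of numbers lie within that of $J$, including $J$ itself.

Each round is in at most $dh$ windows, and each window is a descendant of at most $h$ windows. Each segment is a disjoint union of at most $2h$ full windows. If the segment lies in a window $J$ of its group, these are descendants of $J$.

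A *rate* is a number $\eta\in\{2^{-2},\dots,2^{-h-1}\}$. A *candidate* $o=(i,\eta)$ is an arm with a rate. We write $\eta_o=\eta$ and $\ell_t(o)=\ell_t(i)$, and define
$$
\theta_\eta=\frac{2\Lambda}{\eta},\qquad V_\eta=2^{12}dh^4\Lambda\eta T,\qquad
b_{J,\eta}=\frac{32h\Lambda}{\eta}\Big(1+\eta^2n_J+\frac{Kn_J}{T}\Big).
$$

At the start of the phase, each candidate of rate $\eta$ is *watched* independently with probability $w_\eta=\min\{1,R\eta/K\}$. Its *score* $q(o)$ starts at $2^{-2h}$ if it is watched, and is $0$ otherwise. The scores define two sets.

- **The pool $P$.** Whenever $q(o)$ takes a new value, including its first, $o$ joins $P$ with probability $q(o)$, using a fresh coin. No candidate leaves during the phase. The pool also contains a fallback copy of $(1,2^{-h-1})$, which has no score and is used only by the leader.
- **The sample $Q$.** We draw independent uniform $\xi_o\in(0,1)$ once and maintain $Q=\{o:\xi_o\le q(o)\}$.

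### 3.2 Leader, Testers, and Trader

In each round, the three parts make *requests*. A request has an arm $i$, a probability $\rho$, and a parameter $\gamma$. At most one request is selected, each with its own probability. Every request then receives its own implicit-exploration estimate (Neu, 2015),
$$
\hat\ell=\frac{\ell_t(i)\,\mathbb 1\{\text{this request is selected}\}}{\rho+\gamma}. \tag{1}
$$

**Leader.** The leader has weights $v(o,J)$, initially $1$. Let
$$
p_t(o)\propto\eta_o\sum_{J\ni t}v(o,J)
$$
be a distribution on $P$. For each $o\in P$, the leader makes a request with $\rho=p_t(o)/3$ and $\gamma=\eta_o$. Then, for $o\in P$ and $J\ni t$, it updates
$$
v(o,J)\leftarrow v(o,J)\exp[\eta_o(\lambda_t-\hat\ell)]. \tag{2}
$$
The *baseline* $\lambda_t$ is the unique number for which (2) preserves the total weight. The other two parts compare arms with this baseline.

**Testers.** Tester $z=(o,J)$, where $o$ has rate $\eta$, draws an independent threshold $D_z$ uniformly from $[b_{J,\eta},\,b_{J,\eta}+V_\eta]$. It starts with $x_z=D_z^{-2}$ and has cap $\bar x_z=512\Lambda n_JD_z^{-2}$. In each round of $J$, until it is stopped, it makes a request with $\rho=x_z$ and $\gamma=1/D_z$, and updates
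$$
x_z\leftarrow x_z\exp[(\lambda_t-\hat\ell)/D_z]. \tag{3}
$$
It *fires* if the updated $x_z$ is at least $\bar x_z$.

**Trader.** The trader has weights $y(o,J)$, initially $e^{-\Lambda}$. Let $Y(J,\eta)=1+\sum_{o:\eta_o=\eta}y(o,J)$. For each $o\in Q$, it makes a request with $\gamma=\eta_o$ and probability
$$
\pi_t(o)=\frac1{3dh^2}\sum_{J\ni t}\frac{y(o,J)}{Y(J,\eta_o)}.
$$
These probabilities sum to at most $1/3$. Then, for $o\in Q$ and $J\ni t$, it updates
$$
y(o,J)\leftarrow y(o,J)\exp[\eta_o(\lambda_t-\hat\ell)]. \tag{4}
$$

> **Algorithm 1** `Shortlist`, round $t$ of a phase with budget $R$
>
> 1. Observe $X_t$. Start tester $(o,J)$ for each window $J$ that begins now and each $o$ with $0<q(o)<1$.
> 2. If the testers' request probabilities sum to more than $1/3$, *abort* testing: stop all testers and start no more in this phase.
> 3. Select at most one request and pull its arm. If none is selected, pull an arm drawn from $p_t$.
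> 4. Compute the estimates (1) and $\lambda_t$. Apply (2), (3), and (4).
> 5. For each $o$ with a tester that fired, double $q(o)$ once and stop all running testers of $o$. Update $P$ and $Q$.
> 6. If $T\sum_{o:q(o)=1}\eta_o>R$, end the phase.

A round takes $O(dK\log^2T)$ operations and the solution of one monotone scalar equation.

## 4 Analysis

The analysis relies on two kinds of independence. The trader never influences the leader, and a tester has no influence until it fires. We outline the argument in Section 4.1 and state the bounds in Sections 4.2 and 4.3. The proofs are in Appendix A.

### 4.1 Regret Decomposition

We split the regret at the baseline,
$$
\mathcal R(T;u)=\mathbb E\Big[\sum_{t=1}^T(\ell_t(A_t)-\lambda_t)\Big]+\mathbb E\Big[\sum_{t=1}^T(\lambda_t-\ell_t(u_t))\Big]. \tag{5}
$$
The *advantage* of arm $i$ on a set of rounds $I$ is $G(i,I)=\sum_{t\in I}(\lambda_t-\ell_t(i))$.

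**Step 1: Scores measure advantage.** The thresholds are uniform, so a score doubles about once per $V_\eta$ units of advantage beyond the offsets $b_{J,\eta}$. It does not matter how that advantage is spread over the groups.

**Step 2: The trader pays for the pool.** On any window, the candidates that clearly beat the baseline have a small total score, since otherwise one of them would be in the pool. So they rarely compete with each other in $Q$, and the trader collects a share of their score-weighted advantage. By Step 1, this pays for the growth of the scores.

**Step 3: The comparator's arms have limited advantage.** A watched candidate enters the pool after at most $2h$ doublings. An unwatched candidate with a large advantage would likely have reached score $1$ had it been watched, and the budget limits how many do so.

### 4.2 Regret Bounds

Steps 1 and 2 bound the first term in (5).

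**Lemma 1.** *`Shortlist` satisfies*
$$
\mathbb E\Big[\sum_{t=1}^T(\ell_t(A_t)-\lambda_t)\Big]\le R_0/2+O(h).
$$

The size of the pool does not appear in this bound. Step 3 bounds the second term.

**Lemma 2.** *For every $u\in\mathcal U(S,m)$ and every rate $\eta$,*
$$
\mathbb E\Big[\sum_{t=1}^T(\lambda_t-\ell_t(u_t))\Big]\le O(\Lambda^{10})\left[\frac{S+K}{\eta}+dm\eta T+\mathbb 1\Big\{\eta<\frac K{R_0}\Big\}\,dK\Big(\frac1\eta+\frac T{R_0}\Big)\right].
$$

The rate in Lemma 2 is chosen only in the analysis. Optimizing it gives our main result.

**Theorem 1.** *Fix any contexts and losses.*

*(a) With $R_0=\sqrt{KT}$, for all $S$, $m$, and $u\in\mathcal U(S,m)$,*
$$
\mathcal R(T;u)\le O\big(\sqrt{dm(S+dK)T}\,\log^{10}(dT)\big).
$$
*(b) With $R_0=\sqrt{dmKT}$, for all $S$ and $u\in\mathcal U(S,m)$,*
$$
\mathcal R(T;u)\le O\big(\sqrt{dm(S+K)T}\,\log^{10}(dT)\big).
$$

For polylogarithmic $d$, part (a) is $\tilde O(\sqrt{m(S+K)T})$. The improvement over $\sqrt{KST}$ can be large. For constant $m$ and $S=K=\sqrt T$, our bound is $\tilde O(T^{3/4})$, whereas $\sqrt{KST}=T$.

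### 4.3 Lower Bounds

**Theorem 2.** *Let $2\le m\le\min\{S,K\}$. For every algorithm, there are contexts, losses, and $u\in\mathcal U(S,m)$ with*

*(a) $\mathcal R(T;u)=\Omega(\sqrt{m(S+K)T})$, if $T\ge m(S+K)$, even for $d=1$;*

*(b) $\mathcal R(T;u)=\Omega(\sqrt{dmKT/\log T})$, if $S\ge md^3$ and $T\ge4mKd^3$.*

Part (a) shows that Theorem 1 is optimal up to logarithmic factors for polylogarithmic overlap. Its proof uses only context-lumpable instances with i.i.d. arrivals. Part (b) shows that the factor $\sqrt d$ is needed. Under its conditions and for $S\le K$, Theorem 1(b) is optimal in all five parameters, up to logarithmic factors.

## 5 Applications

### 5.1 Users with Latent Types

Suppose that each of $U$ users has one of $m$ latent types, and each type has unknown mean losses. The arrivals and type changes are arbitrary but do not depend on the agent. Let $L$ be the total number of type changes.

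**Corollary 1.** *Without knowing $U$, $L$, or $m$, `Shortlist` has expected regret $\tilde O(\sqrt{m(U+L+K)T})$ against the best arm for the current type of each arriving user.*

This is Theorem 1(a) with one label per user. For $L=0$, it matches Theorem 2(a) and determines the minimax regret of context-lumpable bandits up to logarithmic factors.

### 5.2 Users in a Network

Now let the users be the vertices of a known connected graph. A policy assigns one of $m$ arms to each user. Let $\Psi$ be the total effective resistance of the edges whose endpoints get different arms.

**Corollary 2.** *Without knowing $\Psi$ or $m$, expected regret $\tilde O(\sqrt{m(\Psi+K)T})$ is attainable against every such policy, where $\tilde O$ hides powers of $\log(UT)$.*

This application needs overlapping groups. Its bound depends only logarithmically on the number of users.

## 6 Related Work

**Latent and Clustered Bandits.** Maillard and Mannor (2014) and Gentile et al. (2014) studied users with shared hidden types. Pal et al. (2023) proved $\tilde O(\sqrt{(U+K)T})$ regret for a constant number of types, under uniform arrivals and conditions on the reward matrix. The closest work is Lee et al. (2023), whose bound is $\tilde O(\sqrt{m^3(U+K)T})$ for general i.i.d. arrivals. All of these works assume stationary stochastic losses. For adversarial users in a network, Herbster et al. (2021) proved a bound of the form $\tilde O(\sqrt{\Psi KT})$, with a robustified version of $\Psi$.

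**Non-stationary Bandits.** With full information, the benefit of a small set of good experts is understood for switching sequences (Bousquet and Warmuth, 2002), multiple tasks (Abernethy et al., 2007), and both together (Herbster et al., 2020). Under bandit feedback, the single-group case was studied by Zheng et al. (2019) for sparse losses, and by Azizi et al. (2022), whose bound is $\tilde O(m^{4/3}K^{1/3}TS^{-1/3}+m\sqrt{mST})$.

Also for a single group, Zhang (2026) attained $\tilde O(\sqrt{KST})$ without knowing $S$. Theorem 1(a) contains this rate, by taking $m=\min\{S,K\}$. It therefore cannot extend to adaptive adversaries (Marinov and Zimmert, 2021).

**Techniques.** Zhang (2026) also uses auxiliary learners whose priors favor a main learner, and doubles a parameter when they improve on it enough. Our trader and budget play similar roles. Randomized tests at many scales appear in Auer et al. (2019) and Wei and Luo (2021). Doubling the weights of violators and sampling by weight is due to Clarkson (1995), and incremental rounding is familiar from online set cover (Alon et al., 2003). The leader combines specialists (Freund et al., 1997), multiple learning rates (Gaillard et al., 2014), and dyadic windows (Daniely et al., 2015). The step that we add is to pair the pool with an independent sample. The pool limits redundancy among useful arms, which lets the sample pay for the pool.

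## 7 Conclusions

When a few arms suffice and groups overlap little, the numbers of arms and segments enter the minimax regret additively. This holds for interleaved, changing, and adversarial users, and requires no knowledge of the comparator. Our bounds are in expectation, and we have not optimized their constants or logarithmic factors. For large overlap, two questions remain open: whether $d$ must multiply $S$, and whether the extra $\sqrt d$ in Theorem 1(a) is a necessary cost of not knowing $m$.

## A Proofs

We use $e^x\le1+x+x^2$ for $x\le1$ and the following standard properties of (1). The last is from Neu (2015).

**Proposition 1.** *A request with loss $\ell$, probability $\rho$, and parameter $\gamma$ satisfies*
$$
0\le\hat\ell\le\frac1\rho,\qquad 0\le\ell-\mathbb E\hat\ell\le\frac\gamma\rho,\qquad \mathbb E\hat\ell^2\le\frac1\rho,\qquad \mathbb E e^{\gamma(\hat\ell-\ell)}\le1.
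$$

*Proof.* The first three claims are immediate. For the last, let $a=\gamma\ell/\rho$. Then $\gamma\ell/(\rho+\gamma)\le a/(1+a)\le\ln(1+a)$, so $\mathbb E e^{\gamma\hat\ell}\le1+\gamma\ell\le e^{\gamma\ell}$. ∎

### A.1 Properties of One Phase

We condition on the history before a phase and renumber the remaining rounds from $1$. The budget, windows, and losses are then fixed. All watch decisions, thresholds, variables $\xi_o$, and pool coins (one per candidate and score value) can be drawn in advance. Let $\mathbb E_t$ condition on these and on the rounds before $t$.

Let $q_J(o)$ and $Q_J$ be the score and the sample when $J$ begins. They are $0$ and empty if the phase has already ended. For $o=(i,\eta)$, define the *credit*
$$
c(o,J)=(G(i,J)-\theta_\eta)^+
$$
if all rounds of $J$ are in the phase, and $c(o,J)=0$ otherwise.

**The baseline.** Let $\mu_t=\sum_op_t(o)\ell_t(o)$, and let $\hat\ell_t(o)$ be the leader's estimates. Since (2) preserves the total weight and the estimates are nonnegative, $\lambda_t\ge0$. Applying $e^x\ge1+x$ to (2) gives $\lambda_t\le\sum_op_t(o)\hat\ell_t(o)$. This is at most $3$, because at most one estimate is nonzero. Applying $e^x\le1+x+x^2$ then gives
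$$
\sum_op_t(o)\hat\ell_t(o)-\lambda_t\le\sum_op_t(o)\eta_o\big(9+\hat\ell_t(o)^2\big).
$$
By Proposition 1,
$$
0\le\lambda_t\le3,\qquad 0\le\mu_t-\mathbb E_t\lambda_t\le15\sum_{o\in P}\eta_o. \tag{6}
$$

**The good event.** For each window $J$ and rate $\eta$, order the $K$ candidates of that rate by increasing total loss on $J$. This order is deterministic because the adversary is oblivious. Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** For every $t$, $\sum_o\sum_{J\ni t}\bar x_{(o,J)}\le1/3$. In particular, testing is never aborted.
- **(E2)** For every $(o,J)$, the leader's requests for $o$ in $J$ satisfy $\sum(\hat\ell-\ell)\le\Lambda/\gamma$. So do the trader's requests for $o$ in $J$, and those of tester $(o,J)$.
- **(E3)** For every tester $z$ and time interval, its requests in that interval with $x_z\ge\bar x_z/e$ satisfy $\sum(\ell-\hat\ell)\le D_z/4$.
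- **(E4)** For every $J$, $\eta$, and prefix $A$ of the above order, if $\sum_{o\in A}q_J(o)>\Lambda$, then $A$ meets the pool when $J$ begins.

We show that each instance of these conditions fails with probability at most $e^{-\Lambda}$.

For (E1), $b_{J,\eta}\ge64h\Lambda\sqrt{n_J}$ gives $\bar x_z\le1/(32\Lambda)$. Also, $b_{J,\eta}\ge32h\Lambda Kn_J/(\eta T)$ gives
$$
\mathbb E\bar x_z\le\frac{512\Lambda n_J}{b_{J,\eta}V_\eta}\le\frac1{32Kdh^2}.
$$
The sum has at most $Kdh^2$ independent terms. Hence $\mathbb E\exp(32\Lambda\sum_z\bar x_z)\le e^{2\Lambda}$, and Markov's inequality applies.

For (E2), $\exp(\gamma\sum(\hat\ell-\ell))$ is a supermartingale by Proposition 1.

For (E3), let $D=D_z$ and $a=16\Lambda/D$. Proposition 1 and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
$$
\mathbb E_te^{a(\ell-\hat\ell)}\le\exp\big[(a/D+a^2/2)/x_z\big].
$$
There are at most $n_J$ relevant requests, each with $1/x_z\le D^2/(128\Lambda n_J)$. So $\mathbb E\exp(a\sum(\ell-\hat\ell))\le e^{2\Lambda}$, while $aD/4=4\Lambda$.

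For (E4), reveal each pool coin only when it is used. Let $s$ be the sum of the success probabilities of the coins used so far for $A$. Then $e^s\mathbb 1\{A\cap P=\emptyset\}$ is a supermartingale, because $(1-q)e^q\le1$. Moreover, $s$ is at least the total score of $A$.

There are $O(dT^6)$ instances, so $\mathcal E$ fails with probability at most $\delta=O((dT)^{-44})$. Below, $\delta$ is multiplied only by factors totaling $O((dT)^{20})$, and we absorb these products into $O(1)$.

**Proposition 2.** *On $\mathcal E$, the following hold for every $o=(i,\eta)$ and $z=(o,J)$.*

1. *If $o$ is in the pool when $J$ begins and all of $J$ is in the phase, then $G(i,J)\le\theta_\eta$.*
2. *If $z$ runs in all rounds of $J$, then $G(i,J)\le2\Lambda D_z$.*
3. *If $z$ fires, then $c(o,J')\ge D_z/(8h)$ for some descendant $J'$ of $J$ that has ended by then.*
4. *The candidates $o'$ of rate $\eta$ with $c(o',J)>0$ satisfy $\sum q_J(o')\le\Lambda$.*

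*Proof.* (1) The leader's total weight equals the number of its weights, which is at most $e^\Lambda$. Thus $\eta\sum_{t\in J}(\lambda_t-\hat\ell)\le\Lambda$. Add (E2).

(2) The final $x_z$ is at most $\bar x_ze^{3/D_z}$. Hence
$$
\frac1{D_z}\sum_{t\in J}(\lambda_t-\hat\ell)\le\ln(512\Lambda n_J)+1\le\Lambda.
$$
Add (E2).

(3) Initially $x_z<\bar x_z/e$. Let $I$ consist of the rounds of $J$ after the last request with $x_z<\bar x_z/e$, up to and including the firing round. One update raises $\ln x_z$ by at most $3/D_z$, so $\sum_{t\in I}(\lambda_t-\hat\ell)\ge D_z-3$. By (E3), $G(i,I)\ge D_z/2$. One of the at most $2h$ descendants that partition $I$ therefore has advantage at least $D_z/(4h)$. Finally, $\theta_\eta\le D_z/(8h)$.

(4) These candidates form a prefix of the order. By part 1, none of them is in the pool when $J$ begins. Apply (E4). ∎

**Couplings.** Implement the selection in each round with one uniform variable on $[0,1]$. Give the leader's requests intervals in the first third and the trader's requests intervals in the last third. Pack the testers' intervals into the middle third from the left, in a fixed order. The law of the run does not depend on that order, and deleting testers that come last moves no other interval. This has three consequences.

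- **(C1)** The baselines, scores, pool, and end of the phase are jointly independent of $(\xi_o)$.
- **(C2)** Put tester $z$ last, and consider a second run that omits it but shares all other randomness. The second run is independent of $D_z$. On (E1), the runs have the same baselines, scores, and stopping decisions until $z$ fires, and the same baseline in the firing round.
- **(C3)** Put the testers of $o$ last, and consider a second run in which $o$ is unwatched. The second run is independent of the watch decision, pool coins, and thresholds of $o$. Let $t_o$ be the last round of the actual phase that begins with $o$ outside the pool, or $0$ if there is none. On (E1), both phases contain $[t_o]$, and the runs have the same baselines and scores of other candidates through the end of round $t_o$.

For (C3), note that a candidate outside the pool has score below $1$. It thus affects neither the leader nor the stopping rule.

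### A.2 Proof of Lemma 1

Fix a phase and define
$$
\Gamma=T\sum_o\eta_oq_{\rm end}(o),\qquad
M=\mathbb E\sum_{o,J}q_J(o)c(o,J),\qquad
\Phi=\frac1{3dh^2}\sum_{J,\eta}\frac{\ln Y(J,\eta)}{\eta}.
$$
The subscript "end" denotes values at the end of the phase. The quantity $\Gamma$ controls the cost of exploration, and $\Phi$ measures the trader's gain. We compare both with $M$.

**Proposition 3.** $\mathbb E\Gamma\le M/(256dh^2\Lambda)+O(1)$.

*Proof.* Fix $z=(o,J)$ and write $D=D_z$, $V=V_{\eta_o}$, and $a=q_J(o)$. Let $F_z$ be the event that $z$ fires. Let $C_z$ be the largest credit of $o$ on a descendant of $J$, and let $C_z^0$ be the same quantity in the second run of (C2). Put $Z=\min\{8hC_z^0,V\}$. The pair $(a,Z)$ is independent of $D$.

On $\mathcal E\cap F_z$, Proposition 2(3) and (C2) give $\min\{C_z,C_z^0\}\ge D/(8h)$. Since $\mathbb P(D\le x)\le\min\{x,V\}/V$ for $x\ge0$,
$$
\mathbb E[a\mathbb 1_{F_z}]\le\mathbb E[aZ]/V+\delta.
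$$
On $\mathcal E\setminus F_z$, we have $C_z=C_z^0$. Thus $8hC_z\ge\min\{Z,D\}$ on all of $\mathcal E$. The threshold dominates a uniform variable on $[0,V]$, so
$$
\mathbb E[\min\{Z,D\}\mid a,Z]\ge Z-\frac{Z^2}{2V}\ge\frac Z2.
$$
Hence $\mathbb E[aZ]\le16h\,\mathbb E[aC_z]+2V\delta$, and
$$
\mathbb E[a\mathbb 1_{F_z}]\le\frac{16h}{V}\mathbb E[aC_z]+3\delta. \tag{7}
$$

The initial scores contribute at most $1$ to $\Gamma$. A tester is stopped as soon as its candidate's score changes, so a doubling caused by $(o,J)$ adds exactly $q_J(o)$. Therefore
$$
\Gamma\le1+T\sum_{z=(o,J)}\eta_oq_J(o)\mathbb 1_{F_z}.
$$
Scores never decrease within the phase, and each window is a descendant of at most $h$ windows. So $\sum_{z=(o,J)}\mathbb E[q_J(o)C_z]\le hM$. Substituting (7) and the definition of $V_\eta$ completes the proof. ∎

**Proposition 4.** $\mathbb E\Phi_{\rm end}\ge M/(6dh^2\Lambda)-O(1)$.

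*Proof.* Let $o=(i,\eta)\in Q_J$, with all of $J$ in the phase. By (4) and (E2), $\ln y_{\rm end}(o,J)\ge\eta G(i,J)-2\Lambda$. Since $Y\ge1$ always, on $\mathcal E$ we have
$$
\frac{\ln Y_{\rm end}(J,\eta)}\eta\ge\max_{o\in Q_J:\,\eta_o=\eta}c(o,J),
$$
where an empty maximum is $0$.

Now condition only on the variables in (C1). The credits are then fixed, and the candidates belong to $Q_J$ independently with probabilities $q_J(o)$. Let $f(x)$ be the total of $q_J(o)$ over candidates of rate $\eta$ with $c(o,J)>x$. By Proposition 2(4), $f(0)\le\Lambda$ except with probability $\delta$. In that case, the conditional expectation of the maximum is at least
$$
\int_0^\infty(1-e^{-f(x)})\,dx\ \ge\ \int_0^\infty\frac{f(x)}{1+\Lambda}\,dx\ \ge\ \frac1{2\Lambda}\sum_{o:\,\eta_o=\eta}q_J(o)c(o,J).
$$
Sum over $J$ and $\eta$. ∎

The two propositions give
$$
\mathbb E\Phi_{\rm end}\ge42\,\mathbb E\Gamma-O(1). \tag{8}
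$$

We now add up the costs. In every round of the phase,
$$
\mathbb E_t[\ell_t(A_t)-\lambda_t]=(\mu_t-\mathbb E_t\lambda_t)+\sum_{z=(o,J)}x_z(\ell_t(o)-\mu_t)+\sum_{o\in Q}\pi_t(o)(\ell_t(o)-\mu_t),
$$
where the first sum is over testers that make a request. We bound the expected total of each term over the phase.

*Leader.* The values taken by a score sum to at most twice its final value, so $\mathbb P(o\in P_{\rm end})\le2\,\mathbb Eq_{\rm end}(o)$. The fallback has rate at most $1/T$. By (6), the first term totals at most $30\,\mathbb E\Gamma+O(1)$.

*Testers.* Let $x$ and $x'$ be a tester's probability before and after an update, and let $D$ be its threshold. From (3),
$$
x(\hat\ell-\lambda_t)\le D(x-x')+x(9+\hat\ell^2)/D.
$$
Using $x\le1/9$, $\mu_t\ge\mathbb E_t\lambda_t$, and Proposition 1,
$$
x(\ell_t(o)-\mu_t)\le D\,\mathbb E_t[x-x']+3/D.
$$
This telescopes from $x=D^{-2}$. So, given the variables drawn in advance, a tester of a watched candidate costs at most $4|J|/D$. We also have
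$$
\mathbb E[1/D]=\frac{\ln(1+V_\eta/b_{J,\eta})}{V_\eta}\le\frac\Lambda{V_\eta},\qquad \sum_J|J|\le dhT.
$$
Since $Kw_\eta\le R\eta$, the second term totals at most
$$
\sum_\eta Kw_\eta\cdot dhT\cdot\frac{4\Lambda}{V_\eta}\le\frac R2.
$$

*Trader.* Let $\hat\ell'_t(o)$ be the trader's estimates. By (4) and $\ln(1+x)\le x$, the increase of $\Phi$ in round $t$ is at most
$$
\sum_{o\in Q}\pi_t(o)\big[\lambda_t-\hat\ell'_t(o)+\eta_o(9+\hat\ell'_t(o)^2)\big].
$$
Using $\pi_t(o)\le1/3$, $\mu_t\ge\mathbb E_t\lambda_t$, and Proposition 1, the third term is at most $5\sum_{o\in Q}\eta_o$ minus the expected increase of $\Phi$. Initially $\Phi=O(1)$. By (C1), $\mathbb P(o\in Q_{\rm end})=\mathbb Eq_{\rm end}(o)$. So this term totals at most $5\,\mathbb E\Gamma-\mathbb E\Phi_{\rm end}+O(1)$.

Combining these bounds with (8),
$$
\mathbb E\sum_{t\in\text{phase}}(\ell_t(A_t)-\lambda_t)\le R/2-\mathbb E\Gamma+O(1).
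$$
If another phase follows, then $\Gamma>R$, which cancels that phase's term $(2R)/2$. A phase with $R\ge KT/2$ never ends early, so there are at most $2h$ phases. Summing over them proves the lemma. ∎

### A.3 Proof of Lemma 2

Fix a phase. For each arm $i$ used by $u$, let $\mathcal T_i$ be the set of remaining rounds with $u_t=i$. It is a disjoint union of $S_i$ segments, where $\sum_iS_i\le S$. Let $\sigma_i=S_i+K|\mathcal T_i|/T$, so that $\sum_i\sigma_i\le S+K$. Let $H_i$ be the advantage of $i$ on the rounds of $\mathcal T_i$ that fall in the phase. We need to bound $\mathbb E\sum_iH_i$.

**Proposition 5.** *There is $\alpha=O(\Lambda^8)$, with $\alpha\ge6$, such that for every rate $\eta$,*
$$
\sum_i\mathbb P\Big(H_i>\alpha\Big(\frac{\sigma_i}\eta+d\eta T\Big)\Big)\le\mathbb 1\Big\{\eta<\frac KR\Big\}\frac{4K}{R\eta}\Big(1+\frac R{\eta T}\Big)+O(T^3\delta).
$$

*Proof.* Fix $o=(i,\eta)$ and let
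$$
\beta=2\Lambda\big(64h^2\Lambda\sigma_i/\eta+(1+\Lambda)V_\eta\big).
$$
Choose $\alpha$, independently of $i$ and $\eta$, so that $B:=\alpha(\sigma_i/\eta+d\eta T)\ge(2h+1)\beta$.

For each time interval $I$, fix a partition $\mathcal D(I)$ of $\mathcal T_i\cap I$ into at most $2hS_i$ full windows. Then
$$
\sum_{J\in\mathcal D(I)}b_{J,\eta}\le64h^2\Lambda\sigma_i/\eta+V_\eta.
$$

Use the coupling (C3), and mark the second run by the superscript $0$. Condition on that run. Suppose that $I$ lies in its phase and $G^0(i,\mathcal T_i\cap I)>\beta$. Then the numbers
$$
g_J=\big(G^0(i,J)/(2\Lambda)-b_{J,\eta}\big)^+,\qquad J\in\mathcal D(I),
$$
sum to at least $\Lambda V_\eta$. The thresholds of $o$ are independent of the second run. So the probability that $G^0(i,J)\le2\Lambda D_{(o,J)}$ for all $J\in\mathcal D(I)$ is
$$
\prod_{J\in\mathcal D(I)}(1-g_J/V_\eta)^+\le e^{-\Lambda}.
$$
Let $\mathcal E_o$ be the event that $\mathcal E$ holds and this occurs for no such $I$. It fails with probability $O(\delta)$.

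*The watched case.* Suppose that $o$ is watched and $\mathcal E_o$ holds. Split $[t_o]$ into at most $2h$ intervals on which the score of $o$ at the start of the round is constant. For each such $I$ and each $J\in\mathcal D(I)$, tester $(o,J)$ runs in all rounds of $J$. Proposition 2(2) and (C3) give $G^0(i,J)=G(i,J)\le2\Lambda D_{(o,J)}$. By the definition of $\mathcal E_o$, the advantage on $\mathcal T_i\cap I$ is at most $\beta$. Hence
$$
G(i,\mathcal T_i\cap[t_o])=G^0(i,\mathcal T_i\cap[t_o])\le2h\beta. \tag{9}
$$
In the rest of the phase, $o$ is in the pool. Proposition 2(1) bounds the remaining advantage by $2hS_i\theta_\eta\le\beta$. Thus $H_i\le B$.

If $o$ is unwatched, the two runs coincide. Therefore
$$
\mathbb P(H_i>B)\le(1-w_\eta)\,\mathbb P(H_i^0>B)+O(\delta). \tag{10}
$$
This proves the claim when $\eta\ge K/R$, since then $w_\eta=1$.

*The unwatched case.* It remains to bound $\mathbb P(H_i^0>B)$ when $w_\eta=R\eta/K<1$. Call $o$ *timely* if it reaches score $1$ in a round at whose end the other candidates of score $1$ satisfy $T\sum\eta_{o'}\le R$. By considering the last timely candidate of rate $\eta$, we see that at most $1+R/(\eta T)$ candidates of that rate are timely.

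Suppose that $\mathcal E_o$ holds, $H_i^0>B$, $o$ is watched, and all of its pool coins for scores below $1$ fail. By (9), the phase of the second run continues beyond round $t_o$. If $o$ did not join the pool at the end of round $t_o$, the actual phase would also continue, contradicting the definition of $t_o$. So $o$ joins then, and by the assumption on its coins, it does so by reaching score $1$. It is timely because the second run does not stop.

The watch decision and coins are independent of $H_i^0$, and $\prod_{j\ge1}(1-2^{-j})\ge1/4$. Hence
$$
\frac{w_\eta}4\,\mathbb P(H_i^0>B)\le\mathbb P(o\text{ is timely})+O(\delta).
$$
Sum over $i$, and use (10) and $1/w_\eta=O(T^2)$. ∎

Now fix a rate $\eta_*$ and let $Z_i=H_i-\alpha\sigma_i/\eta_*$. We have $Z_i\le3T\le\alpha dT/2$, and the rates are consecutive powers of two up to $1/4$. Therefore
$$
Z_i\le\alpha d\eta_*T+\sum_{\eta\ge\eta_*}\alpha d\eta T\,\mathbb 1\{Z_i>\alpha d\eta T\}.
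$$
For $\eta\ge\eta_*$, the event $Z_i>\alpha d\eta T$ implies the event in Proposition 5. Summing over the at most $m$ arms of $u$,
$$
\mathbb E\sum_iH_i\le\alpha\left[\frac{S+K}{\eta_*}+dm\eta_*T+\mathbb 1\Big\{\eta_*<\frac KR\Big\}\Big(\frac{4hdKT}R+\frac{8dK}{\eta_*}\Big)\right]+O(1).
$$
Every phase has $R\ge R_0$, and there are at most $2h$ phases. This proves the lemma. ∎

### A.4 Proof of Theorem 1

Let $\bar\eta=\sqrt{(S+dK)/(dmT)}$ in part (a), and $\bar\eta=\sqrt{(S+K)/(dmT)}$ in part (b). The square root in the claimed bound equals $dm\bar\eta T$ and is at least $1/\bar\eta$. If $\bar\eta\notin[1/T,1/4]$, it is at least $T/4$ and the claim is trivial.

Otherwise, choose a rate $\eta\in[\bar\eta,2\bar\eta]$ and apply (5) with Lemmas 1 and 2. In both parts, $R_0\le dm\bar\eta T$. In part (a), $dKT/R_0=d\sqrt{KT}\le dm\bar\eta T$. In part (b), $\eta\ge K/R_0$, so the indicator in Lemma 2 vanishes. ∎

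### A.5 Proof of Theorem 2

We construct random instances. Fixed instances follow by averaging.

**Part (a).** The proof of Theorem 5.1 in Auer et al. (2002) shows the following for $n\ge k\ge2$. There is $\varepsilon$ such that, if a uniformly random one of $k$ Bernoulli arms has mean loss $1/2-\varepsilon$ and the others have $1/2$, every algorithm has expected $n$-round regret at least $\sqrt{kn}/20$ against that arm.

Let $U$ users arrive i.i.d. uniformly. Give each an independent copy of this problem on the first $k$ arms, with $n=\lfloor T/U\rfloor$. All other arms have loss $1$. Each user arrives at least $n$ times with probability at least $1/2$. Feedback from other users is independent of this user's problem, and additional rounds add nonnegative expected regret. So the total regret is at least $U\sqrt{kn}/40=\Omega(\sqrt{UkT})$.

Take $(U,k)=(m,K)$ or $(U,k)=(S,m)$, whichever gives the larger bound. Both choices have at most $S$ users and $m$ types.

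**Part (b).** Let
$$
n=\lfloor T/m\rfloor,\qquad N=\lfloor n/(4K)\rfloor\ge d^3,\qquad \varepsilon^2=\frac{2^{-9}d}{N\ln T}.
$$
We build an $n$-round instance with regret $\Omega(\varepsilon n)$.

*Contexts.* There are $d$ layers of $d^3$ labels each, and a context has one label from every layer. We need contexts such that, for any $N$ rounds and any $d^3$ labels, those labels occur at most $6N\log_2T$ times in those rounds.

Draw the labels independently and uniformly. For fixed sets of rounds and labels, the count $Z$ is a sum of independent Bernoulli variables with total mean $N$, so $\mathbb E2^Z\le e^N$. There are at most $T^N(d^4)^{d^3}\le T^{3N}$ choices of the sets. Since $e^NT^{3N}T^{-6N}<1$, suitable contexts exist. Fix them.

*Losses.* Arm $K$ has loss $1/2-\varepsilon/4$. Under $\mathbb P_0$, all other arms have independent $\mathrm{Ber}(1/2)$ losses. For $i<K$ and $j\in[d]$, the law $\mathbb P_{ij}$ differs only on arm $i$. Each label $g$ in layer $j$ gets an independent uniform sign $s_g$, and arm $i$ has loss $\mathrm{Ber}((1+\varepsilon s_g)/2)$ in its group. The comparator pulls the arm with the smallest mean. It uses at most $d^3$ segments and one arm besides $K$.

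*Information.* Fix $i$, and stop the history just before the loss of the $(N+1)$-st pull of $i$ is observed. Code the losses of $i$ as $\pm1$. Let $W_{tj}$ be the sum of its observed outcomes before round $t$ in the current group of layer $j$. Under $\mathbb P_{ij}$, the posterior mean of that group's sign is $\nu_{tj}=\tanh(W_{tj}\operatorname{artanh}\varepsilon)$. For the stopped histories, the chain rule gives
$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{ij})=\mathbb E_0\sum_t-\tfrac12\ln(1-\varepsilon^2\nu_{tj}^2)\le\varepsilon^2\,\mathbb E_0\sum_t\nu_{tj}^2,
$$
where $t$ ranges over the at most $N$ observed pulls of $i$.

Call a label *heavy* if its group contains more than $N/d^2$ of these pulls. There are at most $d^3$ heavy labels. By the choice of contexts, they contribute at most $6N\log_2T$ to $\sum_{j,t}\nu_{tj}^2$.

Under $\mathbb P_0$, the successive outcomes in a group are independent signs. By Hoeffding's inequality and a union bound, with probability at least $1-2/T$, the sum of the first $k$ outcomes has square at most $8k\ln T$, for every group and every $k$. On this event, a label that is not heavy has
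$$
\nu_{tj}^2\le4\varepsilon^2W_{tj}^2\le\frac{32\varepsilon^2N\ln T}{d^2}\le\frac1d.
$$
Thus
$$
\mathbb E_0\sum_{j,t}\nu_{tj}^2\le6N\log_2T+N+\frac{2Nd}T\le14N\ln T.
$$
The divergence, averaged over $j$, is at most $14\cdot2^{-9}$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

*Regret.* Under $\mathbb P_0$, each pull of an arm other than $K$ costs $\varepsilon/4$. If the regret under $\mathbb P_0$ exceeds $\varepsilon N(K-1)/32$, it is $\Omega(\varepsilon n)$.

Otherwise, by Markov's inequality, the probability that arm $i$ is pulled more than $N$ times is at most $1/8$ under $\mathbb P_0$, on average over $i$. It is then at most $1/4$ under $\mathbb P_{ij}$, on average over $(i,j)$. Under $\mathbb P_{ij}$, the expected number of rounds with sign $-1$ is $n/2$, and not pulling $i$ in such a round costs at least $\varepsilon/4$. The average regret is therefore at least
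$$
\frac\varepsilon4\Big(\frac n2-\frac n4-N\Big)\ge\frac{\varepsilon n}{32}.
$$
So the equal mixture of $\mathbb P_0$ and a uniformly chosen $\mathbb P_{ij}$ forces regret $\Omega(\varepsilon n)$.

Concatenate $m-1$ independent copies with disjoint labels. Give the remaining rounds one new label and zero losses. The comparator is in $\mathcal U(md^3,m)$, and the regret is $\Omega(m\varepsilon n)=\Omega(\sqrt{dmKT/\log T})$. ∎

### A.6 Proof of Corollary 2

We use the linearization of Cesa-Bianchi et al. (2013). Draw a uniformly random spanning tree and list the users in depth-first order. Each edge is in the tree with probability equal to its effective resistance. So the number $C$ of tree edges whose endpoints get different arms has mean $\Psi$. The traversal crosses each tree edge twice, so the policy is constant on each of at most $2C+1$ ranges that partition the list.

Label each user by the dyadic ranges of the list that contain it. Then $d=\lceil\log_2U\rceil+1$ and $S\le2d(2C+1)$. Apply Theorem 1(a) given the tree, and then Jensen's inequality. ∎
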